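\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Tmat}{\mathcal{T}_{\mathrm{mat}}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trdeg}{trdeg}

\title{Structure and Its Limits: Tight Bounds for Online Kronecker SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
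Stochastic gradient descent (SGD) normally spends time linear in the input dimension $d$ on every neuron it touches. Song and Yue showed that when the $n$ training inputs are Kronecker products of two vectors of length $\sqrt d$, preprocessing replaces this factor $d$ by a factor $n$. We determine how far their bound can be improved by exact algorithms that, like theirs, process the samples online. In a cell-probe model over the reals, with unlimited preprocessing of the inputs, the optimal cost per iteration at constant width is
\[
\Theta(\min\{n,\ \sqrt n\, d^{1/4},\ d\}),
\]
compared with $\Theta(\min\{n,d\})$ for unstructured inputs. Kronecker structure therefore helps exactly when $d^{1/2}\ll n\ll d^{3/2}$, and it saves at most a factor $d^{1/4}$. The lower bound uses no hardness conjecture, holds for almost every data set under uniform sampling, and also applies to wide networks. We further obtain the optimal update--query tradeoff for the underlying data structure, for Kronecker products of every fixed order. Finally, we show that no polynomially parametrized family of inputs spanning $\R^d$ allows $o(d)$ cost per iteration once $n\ge d^2$.
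\end{abstract}

\section{Introduction}

Neural networks are routinely trained on inputs of very high dimension. One source of such inputs is feature fusion, where two feature vectors are combined by a tensor product, as in the prediction of protein interactions~\cite{bn05}. A fused input has $d$ coordinates but is described by $O(\sqrt d)$ numbers. One would like the cost of a training step to reflect the smaller quantity.

Several methods lower the cost per iteration with data structures. The first kind reduces the number of neurons that are visited. \cite{cmf20} selects neurons by hashing, \cite{syz21} finds the firing neurons of a shifted ReLU network by half-space reporting, and \cite{als23} stores weight--data inner products in trees. The second kind reduces the work done on each visited neuron. For $n$ Kronecker inputs, width $m$ and batch size $S_{\mathrm{batch}}$, Song and Yue~\cite{sy23} implement an iteration of SGD in time $S_{\mathrm{batch}}^2\cdot o(m)\cdot n$. Whenever a neuron moves, their asynchronous tree refreshes its inner products with all $n$ inputs.

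The dimension has disappeared from this bound, but the number of samples has taken its place. This leads to the following question.

\medskip
{\it Is the factor $n$ the necessary price for removing $d$, and how much can Kronecker structure, or any other algebraic structure of the inputs, save in one iteration?}
\medskip

We settle this question, as far as memory accesses are concerned, for algorithms that are \emph{exact} and \emph{online}. Such an algorithm may preprocess the inputs and the initial weights, though not the labels. It must then produce the exact prediction on each sample before the next sample is drawn. The algorithm of~\cite{sy23} is of this kind.

\paragraph{Our Results}
Our main contribution is a lower bound that is matched up to a constant factor.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:main_informal}
For almost every set of $n$ Kronecker inputs in $\R^d$ and almost all labels, every exact online implementation of SGD on a two-layer shifted ReLU network reads, with high probability,
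\[
\Omega(\min\{n,\ \sqrt n\,d^{1/4},\ d\})
\]
memory cells per iteration, provided that every two iterations fire a common neuron. At constant width, this many memory accesses suffice.
\end{theorem}

For fixed labels the bound is an average over an initial window of iterations. For labels with fresh noise it holds in every window. Some firing condition is necessary, since a network that never fires needs no work. Ours holds in the initial window under the initialization, threshold and step size of~\cite{sy23} (Lemma~\ref{lem:overlap}). Table~\ref{tab:summary} shows the resulting picture.

\begin{table}[!ht]
\centering
\begin{tabular}{l|cccc}
 & $n\le d^{1/2}$ & $d^{1/2}\le n\le d$ & $d\le n\le d^{3/2}$ & $n\ge d^{3/2}$\\\hline
Kronecker inputs, \cite{sy23} & $O(n)$ & $O(n)$ & $O(n)$ & $O(n)$\\
Kronecker inputs, this paper & $\Theta(n)$ & $\Theta(\sqrt n\,d^{1/4})$ & $\Theta(\sqrt n\,d^{1/4})$ & $\Theta(d)$\\
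Unstructured inputs, this paper & $\Theta(n)$ & $\Theta(n)$ & $\Theta(d)$ & $\Theta(d)$
\end{tabular}
\caption{Memory accesses per iteration of exact online SGD at constant width and batch size one.}
\label{tab:summary}
\end{table}

The second result concerns the data structure behind the algorithm. It maintains $W\in\R^{m\times d}$ under updates $W\gets W+cx_j^\top$ and queries $Wx_i$.

\begin{theorem}[Informal version of Theorem~\ref{thm:tradeoff}]\label{thm:tradeoff_informal}
Let the inputs be Kronecker products of $\ell=O(1)$ vectors of length $q=d^{1/\ell}$. Unless the query cost $t_q$ is $\Omega(m\min\{n,d\})$, the update cost is $\Omega(\min\{n,\ mnq/t_q\})$. For one neuron, the whole curve is attained. For every width $m\le\min\{\sqrt n,q\}$, the optimal cost per operation is $\Theta(\min\{n,\ \sqrt{mnq},\ md\})$.
\end{theorem}

In particular, the factor $n$ in the update time of the asynchronous tree is optimal for data structures with comparably fast queries. We prove three further results.
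\begin{itemize}
\item Every polynomially parametrized family of inputs that spans $\R^d$ costs $\Omega(\min\{\sqrt n,d\})$ per iteration (Corollary~\ref{cor:universal}).
\item The tradeoff also holds in the standard cell-probe model over a prime field, when the words are polynomially long (Theorem~\ref{thm:finite}).
\item When arithmetic is charged too, Theorem~\ref{thm:main_informal} is tight up to a factor $d^{1/16+\epsilon}$ (Theorem~\ref{thm:ram}). At $n=d$ the lower bound is $d^{3/4}$ and our time per neuron is $d^{25/32+\epsilon}$. Both plain SGD and~\cite{sy23} spend $d$ there.
\end{itemize}

\section{Related Work}

\paragraph{Dynamic Lower Bounds.}
Our data structure problem is a structured version of the multiphase problem of~\cite{pat10}. There one preprocesses $n$ vectors, receives a further vector through updates, and is then asked about one of the $n$. The intuition that the updates read too little to prepare for a typical query comes from that paper. For logarithmic words, \cite{ko26} proved a bound of $\Omega((\log n/\log\log n)^2)$. Polynomial bounds are known for non-adaptive or semi-adaptive structures~\cite{bl15,kw20} and for very fast queries~\cite{cgl15}. We place no such restriction, but our cells hold real numbers or long words, so we make no claim about the multiphase conjecture. Conditional bounds for related problems appear in~\cite{bns19,als23}. Some cases of the conjectures of~\cite{bns19} have since been refuted~\cite{av26}.

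\paragraph{Algebraic Data Structures.}
The closest unconditional results are~\cite{mil95}, on polynomial evaluation over large fields, and~\cite{fhm01}. The latter proves, among other things, an $\Omega(\sqrt n)$ bound for dynamic convolution in algebraic and RAM models, by showing that information about the updated values cannot be compressed. In our problem, a cell-probe argument that treats the data as freely known cannot exceed $\sqrt n$ (Section~\ref{sec:overview}), and the description length of a sample is only $O(\sqrt d)$. At $n=d$ our bound is polynomially larger than both. To our knowledge, no such bound was known for preprocessed Kronecker data. Our upper bounds use the familiar technique of buffering and rebuilding~\cite{rt97,san04}, together with the Gram table and the tensor identity of~\cite{sy23}.

\paragraph{Algebraic Tools.}
Transcendence degree has been used against preprocessing since the work of Motzkin and Belaga; see~\cite[Chapter 5]{bcs97}. Bounding the flow of real information by differentiation goes back at least to~\cite{abe80}. The codimension that we estimate in Lemma~\ref{lem:evasive} is closely related to the geometric rank of~\cite{kmz20}.

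\paragraph{Roadmap}
Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:problem} defines the problems and the model. Section~\ref{sec:overview} describes our data structure and the idea of the lower bound. Section~\ref{sec:algorithm} gives the training algorithm. Section~\ref{sec:analysis} establishes the lower bounds and their tightness, and Section~\ref{sec:discussion} discusses their scope.

\section{Notation}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$, and $e_u$ for the $u$-th standard basis vector. The symbol $\otimes$ is the Kronecker product, and $\vect(\cdot)$ stacks the columns of a matrix. The $i$-th column of $A$ is $A_{:,i}$. The product $u^\top v$ is bilinear, also over $\CC$. For a field $\K$ and a tuple $z$, the field $\K(z)$ is generated by $\K$ and the coordinates of $z$. We write $\trdeg(\K'/\K)$ for transcendence degree. The dimension of an algebraic set is the largest dimension of its irreducible components over $\CC$. Finally, $\Tmat(a,b,c)$ is the arithmetic cost of multiplying an $a\times b$ matrix by a $b\times c$ matrix.

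\section{Problem Formulation}\label{sec:problem}

We use the network of~\cite{sy23}. With $\phi_\tau(v):=\max\{v-\tau,0\}$ and fixed signs $a_r\in\{-1,+1\}$, it is
\[
f(W,x):=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\phi_\tau(w_r^\top x),
\]
where $W\in\R^{m\times d}$ has rows $w_r^\top$. The inputs are the columns of $X=[x_1,\dots,x_n]$.

\begin{definition}[Structured data]\label{def:structure}
A \emph{structure} is a polynomial map $\psi:\R^P\to\R^d$ with rational coefficients. Data with this structure have the form $x_i=\rho_i\psi(z_i)$, where the $\rho_i$ are arbitrary nonzero scalars, such as normalizing factors. The data are \emph{generic} if the $nP$ coordinates of $z_1,\dots,z_n$ are algebraically independent over $\Q$.

The \emph{Kronecker structures of order $\ell$} are the following.
\begin{itemize}
\item $\psi(z)=z^{(1)}\otimes\dots\otimes z^{(\ell)}$, where each factor has length $\Theta(d^{1/\ell})$. We let $q$ be the smallest length. The case $\ell=1$ is unstructured data.
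\item $\psi(z)=\vect(zz^\top)$ with $z\in\R^{\sqrt d}$. Here $\ell=2$ and $q:=\lfloor\sqrt d/2\rfloor$.
\end{itemize}
\end{definition}

In both cases $P=\Theta(q)$ and $d=\Theta(q^\ell)$. Hidden constants may depend on $\ell$ and on the ratios of the factor lengths. If $(z_1,\dots,z_n)$ has a density, then the data are generic with probability one.

\paragraph{Online SGD.}
We take batch size one. Iteration $t\ge1$ draws $i_t\in[n]$ uniformly and independently, and we denote its label by $y^{(t)}$. Its prediction, residual and fire set are
\[
u_t:=f(W(t-1),x_{i_t}),\qquad \xi_t:=y^{(t)}-u_t,\qquad F_t:=\{r: w_r(t-1)^\top x_{i_t}>\tau\}.
\]
For a step size $\eta>0$, the update is
\begin{equation}\label{eq:sgd}
w_r(t)=w_r(t-1)+\frac{\eta n}{\sqrt m}\,a_r\,\mathbf 1(r\in F_t)\,\xi_t\,x_{i_t}.
\end{equation}
An implementation has to output $u_t$ in iteration $t$. It need not store the weights or list the fire set. A \emph{window} is a set of consecutive iterations. It is \emph{overlapping} if $F_s\cap F_t\ne\emptyset$ for all $s,t$ in it.

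\paragraph{Layer Maintenance.}
After preprocessing $X$ and $W=W(0)$, a data structure supports two operations. \textsc{Update}$(j,c)$ adds $cx_j^\top$ to $W$, for $j\in[n]$ and $c\in\R^m$. \textsc{Query}$(i)$ returns $Wx_i$. The query cost is at most $t_q$ if every query costs at most $t_q$. The amortized update cost is at most $t_u\ge1$ if, for every $k$, the first $k$ updates cost at most $kt_u$ in total.

\paragraph{Real Cell-Probe Model.}
The memory consists of countably many cells, each holding a real number. Preprocessing fills them with arbitrary values at no cost. Real arguments, such as labels and update coefficients, are placed in designated cells afterwards.

An operation, or an iteration, reads finitely many cells and then writes and outputs finitely many values. Each of these values must be a rational function, with rational coefficients, of the values read in that operation. The \emph{choice} of cells and functions is free. It may depend in any way on the data, the labels and the history, but not on the indices of later operations. The cost is the number of cells read or written. Our lower bounds count only reads.

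This model simulates a real RAM with $+,-,\times,\div$, comparisons, rounding and indirect addressing at constant cost per instruction. For a randomized algorithm, we fix its private randomness before preprocessing.

\paragraph{Labels.}
We consider two settings. With \emph{fixed labels}, one vector $y\in\R^n$ is placed in memory after preprocessing, and $y^{(t)}=y_{i_t}$. This is the setting of~\cite{sy23}, whose initialization does not read $y$. With \emph{fresh labels}, a new vector in $\R^n$ is placed in memory at each iteration, and $y^{(t)}$ is its $i_t$-th entry. An \emph{admissible} window is one that starts at iteration $1$ in the first setting, and any fixed window in the second.

Let $\K_0$ be the countable field generated by the preprocessed memory, all $z_i$ and $\rho_i$, and $W(0),\eta,\tau,\sqrt m$. The labels are \emph{generic} if they are algebraically independent over $\K_0$. This holds with probability one if they carry independent continuous noise, however small.

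\section{Lazy Table and Kronecker Structured Data}\label{sec:overview}

This section gives the matching data structure and then explains why it cannot be improved.

\paragraph{Lazy Table Data Structure.}
Algorithm~\ref{alg:table} keeps a table of all products $Wx_i$, but refreshes it only after every $k$ updates. In between, queries correct the table using the Gram matrix. For $k=1$, the table holds the leaves of the asynchronous trees of~\cite{sy23}.

\begin{algorithm}[!ht]
\caption{Lazy table with buffer size $k$}\label{alg:table}
\begin{algorithmic}[1]
\Procedure{Init}{$X,W(0)$}
\State store all $(z_i,\rho_i)$, \ $G\gets X^\top X$, \ $Y\gets W(0)X$, \ $\mathcal B\gets$ empty list
\EndProcedure
\Procedure{Query}{$i$}
\State \Return $Y_{:,i}+\sum_{(j,c)\in\mathcal B}G_{j,i}\,c$
\EndProcedure
\Procedure{Update}{$j,c$}
\State append $(j,c)$ to $\mathcal B$
\If{$|\mathcal B|=k$}
\State $Y\gets Y+\big(\sum_{(j',c')\in\mathcal B}c'x_{j'}^\top\big)X$ and empty $\mathcal B$\label{line:flush}
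\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:table}
For a structure with $P$ parameters, Algorithm~\ref{alg:table} has real cell-probe costs
\[
t_q=O(mk),\qquad t_u=O\big(m+n(m+\min\{k,P\})/k\big).
\]
\end{lemma}
\begin{proof}
A query reads the buffer, one column of $Y$, and at most $k$ entries of $G$. Line~\ref{line:flush} runs once every $k$ updates. It reads the buffer and rewrites $Y$, which costs $O(mk+mn)$. It also needs either $k$ rows of $G$ or all the pairs $(z_i,\rho_i)$. The cheaper choice costs $O(n\min\{k,P\})$.
\end{proof}

\paragraph{Kronecker Structured Data.}
Take $m=1$ and $\ell=2$. The choice $k=1$ costs $O(n)$ and uses only $G$, so independence of $d$ does not by itself require any structure. Structure matters when $k>\sqrt d$. A refresh then costs only $O(n\sqrt d)$, the size of the whole data set. Balancing $k$ against $n\sqrt d/k$ gives $\sqrt n\,d^{1/4}$. If the data were known for free, a refresh would cost $O(n+k)$ and the balance would be $\sqrt n$. A matching lower bound must therefore show that, despite unlimited preprocessing, the algorithm has to read as much as a constant fraction of the data set again and again.

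We show this by differentiating the memory with respect to $k$ labels. The gradients of all cells have their entries in the field generated by the values read so far. The gradient of a correct prediction on $x_i$ is, up to a change of basis, the vector of inner products between $x_i$ and the $k$ labeled points. A cheap prediction places this vector in a subspace of dimension at most $k/2$ that is defined over that field. We prove that such a subspace imposes $\Omega(\min\{k,\sqrt d\})$ independent algebraic conditions on the factors of $x_i$. The factors of different samples are algebraically independent, so these conditions add up. To make a constant fraction of the samples cheap, the algorithm must have read $\Omega(n\min\{k,\sqrt d\})$ values.

\section{Efficient Online SGD Algorithm}\label{sec:algorithm}

Before turning to lower bounds, we show that most of the saving survives when arithmetic is charged. Algorithm~\ref{alg:sgd} keeps one data structure per neuron and visits only the neurons that can fire.

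\begin{algorithm}[!ht]
\caption{Online SGD with one lazy table per neuron}\label{alg:sgd}
\begin{algorithmic}[1]
\State build a one-neuron layer maintenance structure $\mathcal D_r$ for each $w_r(0)$
\State $N_i\gets\{r: w_r(0)^\top x_i>\tau-\gamma\}$ for each $i\in[n]$
\For{$t=1,2,\dots$}
\State $v_r\gets\mathcal D_r.\textsc{Query}(i_t)$ for each $r\in N_{i_t}$
\State output $u_t\gets m^{-1/2}\sum_{r\in N_{i_t}}a_r\phi_\tau(v_r)$
\State call $\mathcal D_r.\textsc{Update}(i_t,\ \eta n m^{-1/2}a_r(y^{(t)}-u_t))$ for each $r\in N_{i_t}$ with $v_r>\tau$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ram}
Fix $\nu\ge1/2$ and $\epsilon>0$. Given $n=\Theta(d^\nu)$ unit inputs with Kronecker structure of order two, let
\[
\Psi:=\min\{n,\ \sqrt n\,d^{1/4+1/(32\nu)+\epsilon},\ d\}.
\]
Algorithm~\ref{alg:sgd} is exact as long as $\|w_r(t)-w_r(0)\|_2\le\gamma$ for all $r$. On a real RAM, its first $T$ iterations take time $O(T+\Psi\sum_{t\le T}|N_{i_t}|)$ after polynomial-time preprocessing.
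\end{theorem}
\begin{proof}
The movement bound gives $F_t\subseteq N_{i_t}$, which proves exactness. It remains to implement $\mathcal D_r$ in amortized time $O(\Psi)$. Buffer size one gives $O(n)$, and storing $w_r$ explicitly gives $O(d)$.

For the middle term, write $x_i=\vect(A_{:,i}B_{:,i}^\top)$, where $A$ and $B$ have $O(q)$ rows. Let $\bar c\in\R^n$ hold the total buffered coefficient of each input, and let $M:=A\diag(\bar c)B^\top$. Line~\ref{line:flush} adds $A_{:,i}^\top MB_{:,i}$ to entry $i$. We compute $M$, then $A^\top M$, and then $n$ inner products. By Fact~\ref{fact:mm} with $\beta=2\nu$, this takes time
\[
O(k+\Tmat(q,n,q))=O(k+n\,d^{1/2+1/(16\nu)+2\epsilon}).
\]
Taking $k$ to be the square root of the last term, rounded up, finishes the proof.
\end{proof}

With $\gamma=\infty$ the algorithm is always exact and takes amortized time $O(m\Psi)$. The analysis of~\cite{sy23} uses $w_r(0)\sim\mathcal N(0,I_d)$, $\tau=\sqrt{(\ln m)/2}$, and a movement bound of at most $1/\tau$. For $\gamma=1/\tau\le1$ we have $\E|N_i|\le m\exp(-(\tau-1/\tau)^2/2)=O(m^{3/4})$. Under that movement bound, the expected amortized time is thus $O(m^{3/4}\Psi)$, in place of $O(m^{3/4}n\log m)$.

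\section{Lower Bound and Complexity Analysis}\label{sec:analysis}

Section~\ref{sec:general} states a lower bound for SGD in terms of one geometric property of the structure. Section~\ref{sec:prelim} collects the lemmas. Section~\ref{sec:theorems} derives the formal versions of our results.

\subsection{Lower Bound Analysis}\label{sec:general}

For a tuple $\zeta=(\zeta_1,\dots,\zeta_k)$ of parameter vectors, define
\[
g_\zeta(z):=\big(\psi(z)^\top\psi(\zeta_1),\ \dots,\ \psi(z)^\top\psi(\zeta_k)\big)^\top .
\]
For an ordered set $S\subseteq[n]$, let $z_S:=(z_j)_{j\in S}$ and $g_S:=g_{z_S}$.

\begin{definition}[Evasive structure]
Let $k$ be even and $\kappa\ge1$. The structure $\psi$ is \emph{$(k,\kappa)$-evasive} if
\[
\dim\{z\in\CC^P: g_\zeta(z)\in V\}\le P-\kappa
\]
for every $\zeta\in(\R^P)^k$ whose coordinates are algebraically independent over $\Q$, and every subspace $V\subseteq\CC^k$ of dimension at most $k/2$.
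\end{definition}

\begin{theorem}\label{thm:general}
Let $\psi$ be $(k,\kappa)$-evasive, where $k\le n/64$ is a positive multiple of $8$. Let the data and the labels be generic, and let $m$, $W(0)$, $\tau$ and $\eta>0$ be arbitrary. Fix an algorithm in the real cell-probe model and an admissible window of $5k/4$ iterations. Then, with probability at least $1-2^{1-k/8}$ over the sample indices, one of the following holds:
\begin{enumerate}
\item some output in the window is wrong;
\item the window is not overlapping;
\item the algorithm makes more than $\min\{k^2,n\kappa\}/64$ reads in the window.
\end{enumerate}
\end{theorem}

We prove this theorem in Appendix~\ref{app:general}.

\subsection{Preliminary for Complexity Analysis}\label{sec:prelim}

Suppose that the real arguments supplied after preprocessing form a family $\theta$ that is algebraically independent over $\K_0$. Every value in the memory then lies in $\K_0(\theta)$. This subfield of $\R$ is a field of rational functions, so each of its elements has well-defined formal partial derivatives. In particular, a correct output has the same derivatives as the true answer, however it was computed. Let $\nabla$ be the gradient with respect to any finite subfamily of $\theta$.

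\begin{lemma}[Gradients stay in the field of the reads]\label{lem:gradient}
At any time between operations, let $\K\subseteq\R$ be a field containing all values read so far. Then the gradient of every cell, and of every past output, has its entries in $\K$. Moreover, the gradient of each output of the next operation lies in the real span of the gradients of the cells that this operation reads.
\end{lemma}
\begin{proof}
Preprocessed values have gradient zero. The gradient of an argument is zero or a standard basis vector. Any other value is $R(v_1,\dots,v_s)$, where $R$ is a rational function over $\Q$ and $v_1,\dots,v_s$ were read. By the chain rule,
\[
\nabla R(v_1,\dots,v_s)=\sum_{j=1}^s(\partial_jR)(v_1,\dots,v_s)\cdot\nabla v_j .
\]
The coefficients lie in $\Q(v_1,\dots,v_s)$. Both statements follow by induction on the operations.
\end{proof}

\begin{definition}[Exposed sample]
Fix $S\subseteq[n]$ with $|S|=k$, and a field $\K$ with $\Q(z_S)\subseteq\K\subseteq\R$. An index $i\notin S$ is \emph{exposed} by $\K$ if $g_S(z_i)$ lies in the real span of at most $k/2$ vectors from $\K^k$.
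\end{definition}

\begin{lemma}[Few samples are exposed]\label{lem:exposed}
Let $\psi$ be $(k,\kappa)$-evasive and let the data be generic. If $\trdeg(\K/\Q(z_S))\le\sigma$, then at most $\sigma/\kappa$ indices are exposed by $\K$.
\end{lemma}
\begin{proof}
Let $I$ be the set of exposed indices. For $i\in I$, let $V_i$ be the complex span of the vectors that expose $i$. This subspace is cut out by linear equations over $\K$, and $g_S$ has coefficients in $\K$. Hence $\{z:g_S(z)\in V_i\}$ is defined by polynomials over $\K$. It contains $z_i$ and has dimension at most $P-\kappa$. Fact~\ref{fact:trdeg} gives $\trdeg(\K(z_i)/\K)\le P-\kappa$. Therefore
\[
|I|\,P=\trdeg(\Q(z_S,z_I)/\Q(z_S))\le\trdeg(\K(z_I)/\Q(z_S))\le\sigma+|I|\,(P-\kappa),
\]
where the first step follows from genericity, the second from the inclusion of fields, and the third from additivity of transcendence degree in towers. Rearranging gives $|I|\le\sigma/\kappa$.
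\end{proof}

The next lemma is the only place where the form of the structure enters. Its proof is in Appendix~\ref{app:evasive}.

\begin{lemma}[Evasiveness]\label{lem:evasive}
Let $k$ be a positive even integer.
\begin{enumerate}
\item A Kronecker structure of order $\ell$ is $(k,\lceil\min\{k,q\}/4\rceil)$-evasive whenever $k\le q^\ell$.
\item A structure whose image spans a space of dimension $D$ is $(k,1)$-evasive whenever $k\le D$.
\end{enumerate}
\end{lemma}

Finally, we verify the overlap condition in the setting of~\cite{sy23}. Unit inputs $\vect(zz^\top)$ always have nonnegative inner products, and the step size used there is $O(n^{-3})$ at batch size one. The proof is in Appendix~\ref{app:overlap}.

\begin{lemma}[Overlap]\label{lem:overlap}
Let the inputs be unit vectors with nonnegative inner products. Let $\eta\le n^{-2}$ and $0\le\tau\le\sqrt{(\ln m)/2}$. Draw all $w_r(0)\sim\mathcal N(0,I_d)$ and all signs $a_r$ independently, the signs uniformly. With probability $1-O(n/m)-n^2\exp(-m^{1/2-o(1)})$, the first $n$ iterations are overlapping for all sample indices and all labels in $[-1,1]$.
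\end{lemma}

\subsection{Complexity Theorems}\label{sec:theorems}

We begin with layer maintenance, since its upper bound is also used for SGD.

\begin{theorem}[Formal version of Theorem~\ref{thm:tradeoff_informal}]\label{thm:tradeoff}
Consider layer maintenance in the real cell-probe model, on generic data with Kronecker structure of order $\ell$ and with any $W(0)$. If $m\le t_q\le m\min\{n/2,q^\ell\}/16$, then
\begin{equation}\label{eq:tradeoff}
t_u=\Omega(\min\{n,\ mnq/t_q\}).
\end{equation}
Consequently, every data structure satisfies
\begin{equation}\label{eq:sum}
t_u+t_q=\Omega(\min\{n,\ \sqrt{mnq},\ md\}).
\end{equation}
Up to constant factors in both costs, Eq.~\eqref{eq:tradeoff} is attained for $m=1$, and Eq.~\eqref{eq:sum} is attained for every $m\le\min\{\sqrt n,q\}$.
\end{theorem}
\begin{proof}
\textbf{Lower Bound.} Let $k:=8\lceil t_q/m\rceil$. Then
\begin{equation}\label{eq:k}
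t_q\le mk/8,\qquad k\le16t_q/m\le\min\{n/2,q^\ell\}.
\end{equation}
Let $S:=[k]$. Choose $C\in\R^{m\times k}$ with entries algebraically independent over $\K_0$, and call \textsc{Update}$(j,C_{:,j})$ for each $j\in S$. We view gradients with respect to $C$ as $m\times k$ matrices. Let $\K$ be generated by $z_S$, by $\rho_1,\dots,\rho_k$, and by the values read during these updates. Then $\trdeg(\K/\Q(z_S))\le k+kt_u$.

Fix $i>k$, and suppose that \textsc{Query}$(i)$ is called next. Let $U$ be the real span of the gradients of the cells it reads. By Lemma~\ref{lem:gradient}, $U$ is spanned by at most $t_q$ matrices over $\K$. Put $\Lambda:=\diag(\rho_1,\dots,\rho_k)$ and
\[
V:=\{v\in\R^k: e_r(\Lambda v)^\top\in U\text{ for all }r\in[m]\}.
\]
The $r$-th answer has gradient $\rho_i\,e_r(\Lambda g_S(z_i))^\top$, so $g_S(z_i)\in V$. The space $V$ is cut out by linear equations over $\K$, so it has a basis in $\K^k$. Also, $U$ contains one copy of $\Lambda V$ in each of the $m$ rows, which gives $\dim V\le t_q/m\le k/2$.

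Thus every $i>k$ is exposed by $\K$. Lemmas~\ref{lem:exposed} and~\ref{lem:evasive} give
\[
k+kt_u\ge(n-k)\min\{k,q\}/4\ge n\min\{k,q\}/8 .
\]
Since $t_u\ge1$ and $k\le16t_q/m$, Eq.~\eqref{eq:tradeoff} follows.

For $t_q$ in the stated range, Eq.~\eqref{eq:sum} follows by the AM--GM inequality. Above the range, $t_q=\Omega(m\min\{n,d\})$ already suffices. Below it, $m$ is also a bound on the query cost, and Eq.~\eqref{eq:tradeoff} gives $t_u=\Omega(n)$. Here we assume that $n$ and $d$ are large enough for the range to be nonempty.

\textbf{Upper Bound.} For $m=1$, apply Lemma~\ref{lem:table} with $k=\lceil t_q\rceil$. For $m\le\min\{\sqrt n,q\}$, the choice $k=m$ gives total cost $O(n)$, and $k=\lceil\sqrt{nq/m}\rceil$ gives $O(\sqrt{mnq})$. Storing $W$ explicitly gives $O(md)$.
\end{proof}

\begin{remark}\label{rem:fire}
A query to the asynchronous tree reports only the neurons above the threshold. This does not avoid the bound. Choose generic unit inputs with $x_i^\top x_1\ge1/2$, set $w_r(0)=(2|\tau|+4)x_1$, and take the entries of $C$ small. Then these neurons fire on every input throughout the proof.
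\end{remark}

\begin{theorem}[Formal version of Theorem~\ref{thm:main_informal}]\label{thm:main}
Given generic data with Kronecker structure of order $\ell$ and generic labels, let $k$ be the largest multiple of $8$ not exceeding $\min\{n/64,\sqrt{nq},q^\ell\}$. Assume $k>0$, so that
\[
k=\Theta(\min\{n,\ \sqrt n\,d^{1/(2\ell)},\ d\}).
\]
Fix any $m$, $W(0)$, $\tau$ and $\eta>0$, any algorithm in the real cell-probe model, and any admissible window of $5k/4$ iterations. Except with probability $2^{1-k/8}$, if the window is overlapping and its outputs are correct, then the algorithm averages more than $k/320$ reads per iteration in it.

For every $m$, there are instances whose initial window is always overlapping. For $m=O(1)$, amortized cost $O(k)$ per iteration is achievable on all data with this structure.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:evasive}, Theorem~\ref{thm:general} applies with $\kappa\ge\min\{k,q\}/4$. We have
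\[
n\kappa\ge\min\{nk,nq\}/4\ge k^2/4,
\]
where the second step follows from $k\le n$ and $k\le\sqrt{nq}$. The window thus contains more than $k^2/256$ reads. Dividing by $5k/4$ gives the lower bound.

For an overlapping instance, take the data and weights of Remark~\ref{rem:fire}, bounded labels, and a sufficiently small $\eta$. For the upper bound, Eq.~\eqref{eq:sgd} shows that an iteration consists of one query and one update, so the upper bound of Theorem~\ref{thm:tradeoff} applies.
\end{proof}

The cases $\ell=2$ and $\ell=1$ give Table~\ref{tab:summary}. The same argument covers all other structures, including low-rank matrices, tensor trains and polynomial feature maps.

\begin{corollary}[Arbitrary structure]\label{cor:universal}
Let $\psi$ be any structure whose image spans a space of dimension $D$. The lower bound of Theorem~\ref{thm:main} holds for $\psi$, with $k$ the largest multiple of $8$ not exceeding $\min\{n/64,\sqrt n,D\}$. In particular, the cost per iteration is $\Omega(D)$ once $n\ge D^2$. The bound $\Omega(\min\{\sqrt n,D\})$ is attained when $m$ and $P$ are constant.
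\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:general} with $\kappa=1$, using Part 2 of Lemma~\ref{lem:evasive} and $n\ge k^2$. For constant $m$ and $P$, Lemma~\ref{lem:table} with buffer size $\lceil\sqrt n\rceil$ gives cost $O(\sqrt n)$. Running SGD in an orthonormal basis of the span gives cost $O(D)$.
\end{proof}

The tradeoff does not depend on transcendental numbers, or on the restriction to rational functions. In the standard cell-probe model~\cite{yao81}, the memory has $s$ cells of $b$ bits. Each operation is a decision tree determined by its arguments, and each probe reads a cell and may overwrite it. We prove the following in Appendix~\ref{app:finite}.

\begin{theorem}[Finite words]\label{thm:finite}
Let $p$ be a prime with $2^{b-1}<p\le2^b$. Consider layer maintenance over $\F_p$, with $W(0)=0$ and with inputs that are Kronecker products of $\ell$ vectors in $\F_p^q$. Suppose that a deterministic data structure with $s$ cells of $b$ bits is correct for all such data, and that $b\ge32\,\ell mn\log_2(s+1)$. Then Eq.~\eqref{eq:tradeoff} holds in the same range of $t_q$, and so does Eq.~\eqref{eq:sum}.
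\end{theorem}

\section{Discussion and Conclusion}\label{sec:discussion}

We have determined how the memory cost of exact online SGD depends on $n$ and $d$ for Kronecker inputs. The factor $n$ of~\cite{sy23} is optimal for $n\le\sqrt d$, and hence optimal among bounds that do not involve $d$. For larger $n$ it can be lowered to $\sqrt n\,d^{1/4}$. From $n=d^{3/2}$ on, plain SGD is optimal at constant width. For layer maintenance at any width $m$, the plain cost $md$ is optimal once $n\ge md^{3/2}$.

The online requirement is essential. Suppose that an implementation draws its indices $\sqrt d$ iterations ahead. It can then read and update a neuron once per block of $\sqrt d$ iterations, tabulate its products with the inputs of that block, and use Gram entries inside the block. This costs $O(\sqrt d)$ accesses per iteration. Our theorems show that this saving cannot come from a better data structure alone, and that it is unavailable when samples arrive from outside. Withholding the labels from preprocessing is also essential, since unlimited preprocessing could otherwise tabulate every run.

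Several questions remain open. Our bounds do not cover approximate predictions or logarithmic word size, and we have not determined the cost for larger batches. They hold at every width, but we do not know the optimal dependence on $m$ for SGD, or for layer maintenance beyond $m=\min\{\sqrt n,q\}$. In particular, they do not show that the factor $m^{3/4}$ of~\cite{sy23} is needed. Finally, in the middle range, a factor of at most $d^{1/(32\nu)+\epsilon}$ separates our arithmetic upper bound from the lower bound.

\section*{Impact Statement}
These results are mathematical statements about the cost of a standard training procedure. We foresee no direct societal risk from them.

\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\paragraph{Roadmap.}
Appendix~\ref{app:tools} lists the known facts that we use. Appendix~\ref{app:prep} proves Lemmas~\ref{lem:evasive} and~\ref{lem:overlap}. Appendix~\ref{app:general} proves Theorem~\ref{thm:general}, and Appendix~\ref{app:finite} proves Theorem~\ref{thm:finite}.

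\section{Tools}\label{app:tools}

The first two facts are standard; see~\cite{har92} for background.

\begin{fact}\label{fact:trdeg}
Let $Z\subseteq\CC^P$ be the zero set of polynomials over a subfield $\K\subseteq\CC$. Then $\trdeg(\K(z)/\K)\le\dim Z$ for every $z\in Z$.
\end{fact}

\begin{fact}\label{fact:closed}
Let $\mathcal Y$ be a complex variety, $\mathcal Z$ a projective variety, and $\Gamma\subseteq\mathcal Y\times\mathcal Z$ a Zariski closed set. For every $j\ge0$, the set of points of $\mathcal Y$ whose fiber in $\Gamma$ has dimension at least $j$ is Zariski closed. In particular, the projection of $\Gamma$ to $\mathcal Y$ is closed.
\end{fact}

\begin{fact}[Footprint bound, see~\cite{gh00}]\label{fact:footprint}
Fix a monomial order. The number of common zeros in $\F_p^P$ of a set of nonzero polynomials is at most the number of monomials that have all exponents below $p$ and are divisible by none of their leading monomials.
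\end{fact}

The last fact is due to Uzna\'nski, building on OpenAI's bound $\omega\le9/4$ for the exponent of matrix multiplication. We use it only in Theorem~\ref{thm:ram}.

\begin{fact}[{\cite[Theorem 1.2]{abz26}}]\label{fact:mm}
For fixed $\beta\ge1/2$ and $\epsilon>0$, we have $\Tmat(q,\lceil q^\beta\rceil,q)=O(q^{1+\beta+1/(4\beta)+\epsilon})$. The same bound holds for every permutation of the three dimensions.
\end{fact}

\section{Technical Preparations}\label{app:prep}

\subsection{Proof of Lemma~\ref{lem:evasive}}\label{app:evasive}

We first choose $k$ entries of a tensor that are spread evenly over its slices.

\begin{claim}\label{cla:spread}
Let $1\le k\le q^\ell$ and $\Delta:=\lceil k/q\rceil$. There is a set $H\subseteq[q]^\ell$ of $k$ tuples in which each value occurs in each position at most $\Delta$ times. Moreover, $k/\Delta\ge\min\{k,q\}/2$.
\end{claim}
\begin{proof}
Partition $(\mathbb Z/q\mathbb Z)^\ell$ into cosets of the diagonal subgroup. Each coset has $q$ tuples and uses each value once in each position. Take $k$ tuples from $\Delta$ cosets. The inequality follows from $\Delta\le2\max\{1,k/q\}$.
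\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:evasive}]
\textbf{Part 1, reduction to one tuple.} Let $\kappa:=\lceil\min\{k,q\}/4\rceil$. By enlarging $V$, we may assume that it belongs to the Grassmannian $\mathrm{Gr}$ of $(k/2)$-dimensional subspaces of $\CC^k$. Call $\zeta\in(\CC^P)^k$ \emph{bad} if $\dim\{z:g_\zeta(z)\in V\}>P-\kappa$ for some $V\in\mathrm{Gr}$.

Since $\psi$ is homogeneous, the condition $g_\zeta(z)\in V$ defines a closed subset of $(\CC^P)^k\times\mathrm{Gr}\times\mathbb P^{P-1}$. By Fact~\ref{fact:closed}, the pairs $(\zeta,V)$ whose fiber has projective dimension at least $P-\kappa$ form a closed set. Its projection along $\mathrm{Gr}$ is the set of bad tuples, which is therefore closed.

As $\psi$ has rational coefficients, every field automorphism of $\CC$ maps bad tuples to bad tuples. Any two tuples with algebraically independent coordinates are related by such an automorphism, and these tuples are Zariski dense. So if one of them were bad, then every tuple would be bad. It suffices to exhibit one tuple that is not bad.

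\textbf{Part 1, the tuple.} Index $\zeta$ by the set $H$ of Claim~\ref{cla:spread}. For the product structure, assign to $(u_1,\dots,u_\ell)$ the factors $e_{u_1},\dots,e_{u_\ell}$. The corresponding entry of $g_\zeta(z)$ is the monomial $z^{(1)}_{u_1}\cdots z^{(\ell)}_{u_\ell}$. For the symmetric structure, assign to $(u,v)$ the vector $e_u+e_{q+v}$. The corresponding entry is the square of the sum of coordinates $u$ and $q+v$ of $z$, and its mixed term appears in no other entry. In both cases, the $k$ entries are linearly independent polynomials, and each variable occurs in at most $\Delta$ of them.

Fix $V\in\mathrm{Gr}$, and let $Z$ be an irreducible component of $\{z:g_\zeta(z)\in V\}$, of dimension $P-c$. The coordinates generate the function field of $Z$, so some $P-c$ of them are algebraically independent on $Z$. At least $k-c\Delta$ entries of $g_\zeta$ involve only these coordinates. Those entries remain linearly independent as functions on $Z$. On the other hand, $g_\zeta(Z)\subseteq V$, so all $k$ entries together span a space of functions on $Z$ of dimension at most $k/2$. Hence
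\[
c\ge\frac{k}{2\Delta}\ge\frac{\min\{k,q\}}4,
\]
where the second step follows from Claim~\ref{cla:spread}. Since $c$ is an integer, $c\ge\kappa$. Thus $\zeta$ is not bad.

\textbf{Part 2.} Since $k\le D$, some $k\times k$ minor of $[\psi(\zeta_1),\dots,\psi(\zeta_k)]$ is a nonzero polynomial in $\zeta$ over $\Q$. So these vectors are linearly independent when the coordinates of $\zeta$ are algebraically independent.

Suppose that $\lambda^\top g_\zeta$ vanishes identically for some $\lambda\in\R^k$. Then $\sum_j\lambda_j\psi(\zeta_j)$ lies in the span of the image of $\psi$ and is orthogonal to it. Hence it is zero, and $\lambda=0$. The entries of $g_\zeta$ are therefore linearly independent over $\R$, and so over $\CC$. For a proper subspace $V$, the set $\{z:g_\zeta(z)\in V\}$ then lies in a hypersurface.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:overlap}}\label{app:overlap}

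\begin{proof}
Let $M:=1+\max_i|f(W(0),x_i)|$. The independent signs give $\E[f(W(0),x_i)^2]\le1$. By Markov's inequality and a union bound, $M\le\sqrt m/3$ with probability $1-O(n/m)$. Assume that this holds.

By Eq.~\eqref{eq:sgd} and $\eta\le n^{-2}$, iteration $t$ moves each neuron by at most $|\xi_t|/(n\sqrt m)$. It thus changes the prediction on each input by at most $|\xi_t|/n$. Consequently $|\xi_s|\le M+\frac1n\sum_{t<s}|\xi_t|$, and induction gives
\[
|\xi_s|\le M(1+1/n)^{s-1}\le3M\qquad\text{for }s\le n.
\]
During the first $n$ iterations, every neuron therefore stays within distance $3M/\sqrt m\le1$ of its initial value.

Fix $i,j\in[n]$. The standard Gaussians $w_r(0)^\top x_i$ and $w_r(0)^\top x_j$ have nonnegative correlation. By Slepian's inequality, both exceed $\tau+1$ with probability at least $\Pr[\mathcal N(0,1)>\tau+1]^2\ge m^{-1/2-o(1)}$. Except with probability $n^2\exp(-m^{1/2-o(1)})$, every pair $(i,j)$ has such a neuron. That neuron fires on both inputs throughout the first $n$ iterations.
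\end{proof}

\section{Proof of the SGD Lower Bound}\label{app:general}

The proof has two parts. We first show that a cheap and correct iteration can occur only on a sample that was already used or exposed. We then show that a uniform sample is rarely of this kind.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We may assume that the window starts at iteration $1$. Indeed, with fresh labels we can condition on the earlier indices and adjoin the earlier labels to $\K_0$. The current memory and weights then serve as the preprocessed memory and the initial weights, and the later labels remain generic.

Write $k=8h$, so that the window has $10h$ iterations and $h\le n/512$. Unrolling Eq.~\eqref{eq:sgd} and using $a_r^2=1$, we obtain
\begin{equation}\label{eq:unroll}
u_s=\frac1{\sqrt m}\sum_{r\in F_s}a_r\big(w_r(0)^\top x_{i_s}-\tau\big)+\frac{\eta n}{m}\sum_{t<s}|F_s\cap F_t|\cdot x_{i_s}^\top x_{i_t}\cdot\xi_t .
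\end{equation}
The first term and all coefficients of the residuals lie in $\K_0$. By induction, $u_s$ is an affine expression over $\K_0$ in $y^{(1)},\dots,y^{(s-1)}$.

\paragraph{Choosing the Variables.}
Call an iteration a \emph{repeat} if its index appeared earlier in the window. Given the past, each of the first $9h$ iterations is a repeat with probability at most $9h/n\le9/512$. The probability that at least $h$ of them are repeats is at most
\begin{equation}\label{eq:repeat}
\binom{9h}{h}(9/512)^h\le(81e/512)^h\le2^{-h}.
\end{equation}
Condition on the first $9h$ indices, and assume that they contain fewer than $h$ repeats. Let $T$ consist of the first $k$ iterations that are not repeats, and let $S:=(i_t)_{t\in T}$. From now on, $\nabla$ is the gradient with respect to the $k$ distinct labels $(y^{(t)})_{t\in T}$.

For $t\in T$, the label $y^{(t)}$ is first used by SGD in iteration $t$. Hence the $k\times k$ matrix $E$ with columns $\nabla\xi_t$, $t\in T$, is triangular with ones on the diagonal. In particular, it is invertible.

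\paragraph{Bounding the Exposed Samples.}
Let $9h<s\le10h$. Call $s$ \emph{live} if all outputs before iteration $s$ are correct and at most $n\kappa/64$ reads were made before it. Let $\K_s$ be generated by $z_S$, by $(\rho_j)_{j\in S}$, and by all values read before iteration $s$. If $s$ is live, let $I_s$ consist of $S$ and the indices exposed by $\K_s$. Otherwise, let $I_s:=\emptyset$. Then
\begin{equation}\label{eq:few}
|I_s|\le k+\frac{k+n\kappa/64}{\kappa}\le\frac{3n}{64}\le\frac n{16},
\end{equation}
where the first step follows from Lemma~\ref{lem:exposed}, and the second from $k\le n/64$ and $\kappa\ge1$. Because the algorithm is online, $I_s$ is determined by $i_1,\dots,i_{s-1}$.

\paragraph{Cheap Iterations Hit Exposed Samples.}
Suppose that $s$ is live, that its output is correct, that $F_s$ meets $F_t$ for all $t\in T$, and that iteration $s$ makes at most $2h$ reads. We show that $i_s\in I_s$.

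Let $\Lambda:=\diag(|F_s\cap F_t|\,\rho_{i_t})_{t\in T}$. This is an invertible matrix over $\K_s$. Differentiating Eq.~\eqref{eq:unroll} gives
\begin{equation}\label{eq:diff}
\frac{\eta n\rho_{i_s}}{m}\cdot E\Lambda\,g_S(z_{i_s})=\nabla u_s-\frac{\eta n}m\sum_{t<s,\ t\notin T}|F_s\cap F_t|\cdot x_{i_s}^\top x_{i_t}\cdot\nabla\xi_t .
\end{equation}
For each $t<s$, the algorithm has output $u_t$. So Lemma~\ref{lem:gradient} gives $\nabla\xi_t=\nabla y^{(t)}-\nabla u_t\in\K_s^k$. In particular, $E$ is a matrix over $\K_s$. The same lemma places $\nabla u_s$ in the real span of at most $2h$ vectors from $\K_s^k$. The sum in Eq.~\eqref{eq:diff} has fewer than $10h-k=2h$ terms.

The right-hand side of Eq.~\eqref{eq:diff} thus lies in the real span of at most $4h=k/2$ vectors from $\K_s^k$. Multiplying by $(E\Lambda)^{-1}$ and by a nonzero real scalar preserves this property, so $g_S(z_{i_s})$ has it too. Hence $i_s$ either belongs to $S$ or is exposed by $\K_s$.

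\paragraph{Putting It Together.}
Suppose that none of the three alternatives of the theorem holds. Then each of the last $h$ iterations is live and correct, and the window is overlapping. The window contains at most $k^2/64=h^2$ reads, so at least $h/2$ of these iterations make at most $2h$ reads. Each of them has $i_s\in I_s$.

By Eq.~\eqref{eq:few}, the event $i_s\in I_s$ has probability at most $1/16$ given the past. A union bound over subsets of the last $h$ iterations shows that it occurs at least $h/2$ times with probability at most $2^h\cdot16^{-h/2}=2^{-h}$. Together with Eq.~\eqref{eq:repeat}, the failure probability is at most $2^{1-h}=2^{1-k/8}$.
\end{proof}

\section{Data Structures with Finite Words}\label{app:finite}

Here counting takes the place of transcendence degree. Choose $k$ as in Eq.~\eqref{eq:k}, and $H$ and $\Delta$ as in Claim~\ref{cla:spread}. For $z\in\F_p^{\ell q}$, let $g(z)\in\F_p^k$ list the monomials $z^{(1)}_{u_1}\cdots z^{(\ell)}_{u_\ell}$ with $u\in H$. Put $\kappa:=\lceil\min\{k,q\}/(4\ell)\rceil$.

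\begin{lemma}\label{lem:finite}
Let $U\subseteq\F_p^k$ be a subspace of dimension at least $k/2$. For uniform $z$, the probability that $\lambda^\top g(z)=0$ for all $\lambda\in U$ is at most $(\ell/p)^\kappa$.
\end{lemma}
\begin{proof}
By Gaussian elimination, the nonzero polynomials $\lambda^\top g$ with $\lambda\in U$ have at least $k/2$ distinct leading monomials. Each shares a variable with at most $\ell\Delta$ of them, itself included. A greedy choice yields at least $k/(2\ell\Delta)$, and hence at least $\kappa$, leading monomials on disjoint sets of variables.

Draw a monomial with independent uniform exponents in $\{0,\dots,p-1\}$. Each chosen leading monomial fails to divide it with probability at most $\ell/p$, and these events are independent. Fact~\ref{fact:footprint} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
We may assume $t_u\le n$. Put $L:=\log_2(s+1)$ and $\sigma:=\lfloor kt_u\rfloor$. Fix the first $k$ inputs to be the tensors $e_{u_1}\otimes\dots\otimes e_{u_\ell}$ with $u\in H$, and let $z_{k+1},\dots,z_n$ vary. For $C\in\F_p^{m\times k}$, \emph{running $C$} means calling \textsc{Update}$(j,C_{:,j})$ for $j=1,\dots,k$. Afterwards, \textsc{Query}$(i)$ must return $Cg(z_i)$ for every $i>k$.

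\paragraph{Views.}
A \emph{view} is a set $A$ of at most $\sigma$ addresses, together with initial contents for them. There are at most $2^{(L+b)\sigma}$ views. A view determines the set $\mathcal C$ of matrices whose run, started from these contents, probes only cells of $A$. For each $C\in\mathcal C$, it also determines the final contents of $A$.

Call the view \emph{heavy} if $|\mathcal C|\ge p^{mk}2^{-L\sigma}$. There are at most $2^{L\sigma}$ possible sets of probed addresses. By the pigeonhole principle, the preprocessed memory of every data set agrees with some heavy view.

\paragraph{Subspaces Determined by a Heavy View.}
Fix a heavy view. For each $J\subseteq A$ with $|J|\le t_q$, partition $\mathcal C$ according to the final contents of $J$. There are at most $2^{Lt_q}$ sets $J$, each with at most $2^{bt_q}$ classes. So the classes of size below $p^{mk/2}$ cover at most $2^{(L+b)t_q}p^{mk/2}$ matrices in total. This is less than $|\mathcal C|$, because
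\[
L\sigma+(L+b)t_q\le\frac{mkb}{32}+\frac{mkb}4<\frac{mk}2\log_2p,
\]
where the first step follows from $\sigma\le kn$, Eq.~\eqref{eq:k} and the assumption on $b$, and the second from $\log_2p>b-1$ and $b\ge32$.

We can therefore fix $C^*\in\mathcal C$, depending only on the view, whose class has size at least $p^{mk/2}$ for every $J$. Let $U_J\subseteq\F_p^k$ be spanned by the rows of the matrices $C-C^*$, where $C$ ranges over this class. The class has at most $p^{m\dim U_J}$ elements, so $\dim U_J\ge k/2$.

\paragraph{Counting Data Sets.}
Take a data set whose memory agrees with the view, and let $i>k$. Let $J$ be the set of cells of $A$ that \textsc{Query}$(i)$ probes after running $C^*$. Running any $C$ in the same class for $J$ leaves the same contents in $J$, and changes nothing outside $A$. The query then makes the same probes and returns the same answer. Hence $(C-C^*)g(z_i)=0$, and so $g(z_i)$ is orthogonal to $U_J$.

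By Lemma~\ref{lem:finite}, each $z_i$ with $i>k$ thus lies in a set of density at most $2^{Lt_q}(\ell/p)^\kappa$ that depends only on the view. This density is at most $2^{-\kappa b/4}$, since $Lt_q\le Lmn/16\le b/4$, $\ell/p\le2^{-b/2}$ and $\kappa\ge1$. The heavy views cover all data sets, so
\[
1\le2^{(L+b)\sigma}\cdot2^{-\kappa b(n-k)/4}.
\]
Using $L\le b$ and $k\le n/2$, we get $kt_u\ge\sigma\ge n\kappa/16$. Therefore $t_u\ge n\min\{1,q/k\}/(64\ell)$. Since $k\le16t_q/m$, this is Eq.~\eqref{eq:tradeoff}. Eq.~\eqref{eq:sum} follows as in Theorem~\ref{thm:tradeoff}.
\end{proof}

\end{document}
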